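# Online Caching for AND/OR Search Is Polynomially Competitive with Every Schedule of the Same Search Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how AND/OR search should use a bounded cache when the graphical model may contain determinism. We analyze a rule that ignores the structure of the model: keep each value for a fixed multiple of the time spent computing it. Fix a model with $n$ variables and domain size $k$, a pseudo tree, and a pruning rule that is local to each subproblem. Suppose the resulting search graph can be evaluated in $T$ steps while storing at most $k^h$ node values, in any order and with full foreknowledge. For $i>h$, depth-first search with our rule caches $k^i\,\mathrm{poly}(n,\log k)$ values and expands at most $4T^{i/(i-h)}$ nodes. The same bound holds for any side-effect-free recursive search, with a memory factor polynomial in its depth and the logarithm of its branching. We show that the exponent $i/(i-h)$ is asymptotically optimal for depth-first search, and that no black-box evaluator improves it below $(i+h)/i$.

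## 1 Introduction

Exact inference in graphical models is usually limited by memory, and many schemes exist for trading memory for recomputation. Mateescu and Dechter [2007] asked whether one of them is superior to the others. They showed that AND/OR search with Adaptive Caching, **AOC(i)**, reproduces every execution of two competing schemes, provided the model has no determinism. For models with determinism, they observed that the schemes are incomparable.

With determinism, the values worth keeping depend on the numbers in the model and not only on its graph. The relevant object is the pruned search graph. It can be exponentially larger than the memory, and it is discovered only by searching it. The question of a superior scheme therefore becomes a question about online algorithms. Can one caching rule compete, on every instance, with the best way of evaluating that instance's search graph?

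We show that it can, up to polynomial overhead. In *AND/OR search with Leases* (**AOL**), a value that took $c$ expansions to compute stays in the cache for the next $Kc$ expansions. We compare **AOL** with *schedules*, which evaluate the same search graph in any order, with any recomputation, and with complete knowledge of the graph. Let $\rho>1$, and ignore memory factors polynomial in the depth of the graph and in the logarithm of the size of its search tree.

1. If some schedule has space $S$ and time $T$, then **AOL** with memory $S^\rho$ expands at most $4T^{\rho/(\rho-1)}$ nodes (Theorems 1 and 2). In particular, memory $S^{1+1/\varepsilon}$ gives $4T^{1+\varepsilon}$ expansions.
2. No depth-first search with memory $S^\rho$ guarantees a smaller exponent, even on graphical models without determinism. On general search graphs, no online caching rule guarantees a smaller exponent even against offline caching rules for the same search (Theorem 3).
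3. No evaluator that treats the recursion as a black box guarantees an exponent below $1+1/\rho$, even if it can suspend and interleave calls (Theorem 4).

All comparisons are on a fixed search graph. **AOL** does not choose the pseudo tree or the pruning rule, and schedules may not rearrange the arithmetic. Bottom-up elimination can be admitted on both sides as a bounded look-ahead (Corollary 2).

Earlier work on inference allocates memory from the structure of the model. Recursive conditioning assigns cache factors to a dtree [Darwiche, 2001], and Allen and Darwiche [2003] search for the best allocation. Deeds et al. [2025] order several classes of plans, including pseudo trees with purged caches, by exponents that are worst-case over the data.

In paging, LRU with $i$ slots is within a factor $i/(i-h+1)$ of the optimal policy with $h$ slots [Sleator and Tarjan, 1985]. Our ratio has nearly the same form, but it appears in the exponent. The paging results do not transfer, nor do their extensions to retrieval costs [Young, 2002] and dependencies [Dallot et al., 2024], because they assume a fixed request sequence. In a recursive search, a miss generates further requests, and losses compound along the recursion. Acar et al. [2003] point to the analysis of replacement policies as a problem for memoization.

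The closest work is Dynamic Tensor Rematerialization [Kirisame et al., 2021], which evicts online using recomputation cost and staleness. Its authors prove that one of their heuristics takes $O(N)$ operations with $O(\sqrt N)$ memory on linear networks with $N$ layers. They also prove that every deterministic heuristic with memory $\mu$ loses a factor $\Omega(N/\mu)$ on some $N$-node graph. Kumar et al. [2019] give offline schedules for graphs of small treewidth. We know of no earlier online rule with a guarantee against the optimal schedule on all shallow graphs.

Retaining an item in proportion to its cost is an old idea, found in rent-or-buy algorithms [Karlin et al., 1988], file caching [Young, 2002] and transposition tables [Breuker et al., 1994]. Cutting a computation into nested blocks of time is also standard [Savitch, 1970; Bennett, 1989]. What is new here is the competitive guarantee and the matching lower bound.

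## 2 Preliminaries

A graphical model has $n$ variables, with domains of size at most $k\ge2$, and a set of nonnegative functions on them. It has *determinism* if some function takes the value zero. Its primal graph joins two variables that share a function. A *pseudo tree* is a rooted tree on the variables in which every primal edge joins an ancestor and a descendant.

DEFINITION **1 (context minimal graph)** *The* context *of a variable $X$ is the set of its ancestors that are adjacent to $X$ or to a descendant of $X$. The* context minimal graph *has an OR node for each variable $X$ and each assignment to its context. The children of this node are AND nodes, one for each value of $X$. The children of an AND node are the OR nodes that agree with it, one for each child of $X$ in the pseudo tree.*

OR nodes take weighted sums (or maxima), AND nodes take products, and the root gives the answer. A solver may prune this graph. For example, it may stop at a zero weight, propagate constraints inside the current subproblem, or skip the remaining children of an AND node after one returns zero. The next definition covers such rules.

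DEFINITION **2 (search graph)** *A* search graph *is a finite directed acyclic graph, all of whose nodes are reachable from a root. It is given by a deterministic procedure. From a node $v$ and the values of the children requested so far, the procedure either names the next child of $v$ or returns the value of $v$. The* search tree *is the unfolding of the graph from the root.*

The procedure may not depend on the path to $v$ or on the cache. Bounds inherited from ancestors, as in branch and bound, are therefore covered only if they are made part of the node.

Throughout, $d$ is a known bound on the number of nodes on a path, and $\lambda$ is a known positive integer such that the search tree has fewer than $2^\lambda$ nodes. If nodes have at most $\Delta\ge 2$ children, we can take $\lambda=O(d\log\Delta)$. An AND/OR search tree has at most $2nk^n$ nodes, so there we can take $d=2n$ and $\lambda=O(n\log k)$.

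DEFINITION **3 (schedule)** *A* schedule *of time $T$ is a sequence of nodes $v_1,\dots,v_T$, ending with the root, together with sets $M_0=\emptyset,M_1,\dots,M_T$. For every $t$, all children of $v_t$ belong to $M_{t-1}$, and $M_t\subseteq M_{t-1}\cup\{v_t\}$. We say that $v_t$ is* computed *at step $t$. The schedule has* space $S$ *if $|M_t|\le S$ for all $t$.*

This is the pebble game of Paterson and Hewitt [1970]. A schedule pays nothing for discovering the graph or for planning. We need one fact about it.

LEMMA **1** *If $u$ is computed at a step in $(a,b]$, and its child $c$ is not in $M_a$, then $c$ is computed at a step in $(a,b]$.*

**Proof:** Let $u=v_t$ with $a<t\le b$. Then $c\in M_{t-1}\setminus M_a$, so $c$ entered the memory at a step in $(a,t-1]$. □

## 3 Description of Algorithms

### 3.1 Depth-First Search with a Cache

A depth-first search answers a request for a node either from its cache or by *expanding* the node. An expansion requests each child once and then computes the value. A node can enter the cache only when it has just been computed. We measure time by the number of expansions.

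Consider a depth-first AND/OR search with $T$ expansions and at most $C$ cached values. It yields a schedule of time $T$ and space $C+O(nk)$. List the expansions in order of completion, and let $M_t$ hold the cache together with the values already returned to nodes on the stack.

### 3.2 Adaptive Caching - AOC(i)

**AOC(i)** keeps a table for each variable $X$, indexed by the last $i$ variables of its context. If the context is longer, the table is purged whenever the context variable just before those $i$ is instantiated [Mateescu and Dechter, 2007]. The purges are thus determined by the primal graph and the pseudo tree.

### 3.3 AND/OR Search with Leases - AOL(m)

**AOL(m)** has a positive integer parameter $m$, which plays the role of $k^i$. Its *lease factor* is $K=2d\lambda m$. It starts with an empty cache and with the clock at zero, and runs Search on the root.

```
Algorithm AOL(m): procedure Search(v)
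1  if v is in the cache then return its value
2  start ← clock;  clock ← clock + 1
3  delete every cache entry whose expiry is ≤ clock
4  request the children of v by Search, and compute the value of v
5  cache v with expiry  clock + K·(clock − start)
6  return the value of v
```

A hit does not renew a lease. With a balanced search tree and a heap, each cache operation takes logarithmically many comparisons.

A *call* is an invocation of Search that passes line 1. The calls form a tree, and each call advances the clock by one *tick*. For a call $f$, let $|f|$ be the number of calls in its subtree, including $f$, and let $\mathrm{end}(f)$ be the clock value when $f$ returns. The ticks of that subtree are $(\mathrm{end}(f)-|f|,\ \mathrm{end}(f)]$, and we say that $f$ *covers* them. Every tick is covered by at most $d$ calls.

THEOREM **1 (memory of AOL(m))** *The cache of **AOL(m)** never holds more than $6d^2\lambda^2m$ entries.*

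**Proof:** Suppose the entry made by a call $f$ is present when the clock is $t$. Then $\mathrm{end}(f)\le t<\mathrm{end}(f)+K|f|$, so all ticks covered by $f$ lie in $(t-(K+1)|f|,\ t]$.

Fix $a$, and consider such calls with $2^a\le|f|<2^{a+1}$. Each covers at least $2^a$ ticks of a common window of $(K+1)2^{a+1}$ ticks. No tick is covered more than $d$ times, so there are at most $2(K+1)d$ of these calls. Since $|f|<2^\lambda$, there are $\lambda$ choices of $a$. Finally, $2(K+1)d\lambda\le6d^2\lambda^2m$. □

The time analysis uses only the following property of the cache.

LEMMA **2 (repeated calls are cheap)** *Let $f$ be a call and $u$ a node. Let $g_1,\dots,g_r$ be the calls on $u$ in the subtree of $f$, in order of time. Then $|g_1|+\dots+|g_{r-1}|\le|f|/K$.*

**Proof:** The graph is acyclic, so none of these calls lies below another. The call $g_{a+1}$ cannot begin before the lease of $g_a$ expires. Hence at least $K|g_a|$ ticks pass between the return of $g_a$ and the beginning of $g_{a+1}$. These gaps are disjoint, and $f$ covers them. □

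## 4 AOL(m) Compared to Arbitrary Schedules

We first look at a model on which purging by structure fails.

**Example 1** *Take $w\ge2$ and binary variables $X_1,\dots,X_n$ with $n=w^3$, and let the pseudo tree be the chain in this order. Put a positive function on every pair at distance at most $w$, so that each context consists of the preceding $w$ variables, or of all preceding variables if there are fewer. Add unary functions that force $X_t=0$ unless $t\le w$ or $w$ divides $t$. The search prunes at zero weights.*

*For $t>2w$, only two OR nodes of $X_t$ survive. A schedule can evaluate these levels bottom-up in constant space, and then traverse the search tree of the first $2w$ variables. It has space $O(w)$ and time $O(w2^w)$.*

*If $i<w$, then **AOC(i)** never has a hit on this pseudo tree, because each key of a table is requested only once between purges. It therefore expands at least $2^{w^2}$ nodes. If $i\ge w$, it stores $2^{w-1}$ entries for $X_{w+2}$ alone. By the next theorem, for each fixed $\varepsilon>0$, **AOL** needs only $\mathrm{poly}(w)$ memory to finish within $2^{(1+\varepsilon)w}\,\mathrm{poly}(w)$ expansions.*

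THEOREM **2 (AOL(m) simulates every schedule)** *Let $S\ge1$ and $B\ge2$ be integers with $SB\le m$. If a search graph has a schedule of space $S$ and time $T$, then **AOL(m)** expands at most*
$$4\,T^{\,1+\log_BS}$$
*nodes on that graph.*

The algorithm does not know $S$, $B$ or $T$, so one execution meets the bound for all admissible values. In the proof, we cut the schedule into nested blocks and cut the tree of calls at the nodes that the schedule holds between blocks. Lemma 2 allows us to ignore all but one call on each such node. It charges the ignored calls to the algorithm's own running time, so these losses add across levels instead of multiplying.

**Proof:** Let $F$ be the total number of calls. Since $F<2^\lambda$, we may assume $T<2^\lambda$. Let $\ell\ge1$ be the least integer with $T\le SB^\ell$. Then $\ell\le\lambda$.

*Blocks.* The only block of level $\ell$ is $(0,T]$. For $j\ge2$, each block of level $j$ is cut into consecutive sub-blocks of level $j-1$. They have length $SB^{j-1}$, except that the last may be shorter. A block of level $j$ thus has length at most $SB^j$, and it has at most $B$ sub-blocks.

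For a block $I=(a,b]$, write $M(I)=M_a$. Define its set of *checkpoints* $H(I)$ as follows.

- At a level $j\ge2$, $H(I)$ is the union of $M(I')$ over all sub-blocks $I'$ of $I$ except the first. Then $|H(I)|\le S(B-1)$.
- At level 1, $H(I)$ is the set of nodes computed in $I$. Then $|H(I)|\le SB$.

*Regions.* A *region* is a nonempty connected set of calls in the tree of calls. Its highest call is its *top*. A region *fits* a block $I$ if two conditions hold:

- the node of its top is computed in $I$;
- no other call of the region is on a node of $M(I)$.

Applying Lemma 1 downward from the top shows that every call of such a region is on a node computed in $I$. The set of all calls fits $(0,T]$, because the root is computed at step $T$ and $M_0=\emptyset$. We start with this region and process the levels $j=\ell,\dots,1$.

*Processing a region.* Let $R$ have top $f$ and fit a block $I$ of level $j$. For each $u\in H(I)$, declare all calls of $R$ on $u$, except the last of them, to be *repeats*. The top is not a repeat, since the graph is acyclic. Discard from $R$ every repeat and all of its descendants. By Lemma 2, the number of calls discarded is at most
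$$|H(I)|\,\frac{|f|}{K}\ \le\ \frac{SB\,|f|}{K}. \tag{1}$$
What remains is a region with top $f$, containing at most one call on each checkpoint.

If $j=1$, every remaining call is on a checkpoint. Hence at most $|H(I)|$ calls remain, and we say that they *survive*.

If $j\ge2$, cut the remaining region just above each call on a checkpoint. This produces at most $|H(I)|+1\le SB$ regions. Let $R'$ be one of them. The node of its top is computed in $I$, and so in some sub-block $I'$ of $I$. Any other call of $R'$ differs from $f$, so its node is not in $M(I)$. By the way we cut, its node is not in $H(I)$ either. Since $M(I')\subseteq M(I)\cup H(I)$, the region $R'$ fits $I'$. We pass the pair $(R',I')$ to level $j-1$.

*Discarded calls.* The regions of one level are disjoint, so their tops are distinct calls. Each tick is covered by at most $d$ calls, so the values $|f|$ of these tops sum to at most $dF$. By (1), the number of calls discarded over all levels is at most
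$$\ell\cdot\frac{SB\cdot dF}{K}\ \le\ \frac{\lambda\,m\,d\,F}{2d\lambda m}\ =\ \frac F2 .$$
Every call is either discarded or survives, so at least $F/2$ calls survive.

*Surviving calls.* If $\ell=1$, at most $T$ calls survive, and we are done. Otherwise $T>SB^{\ell-1}$, and the number of regions produced at level $\ell$ is at most
$$S\left(\left\lceil\frac{T}{SB^{\ell-1}}\right\rceil-1\right)+1\ \le\ \frac{T}{B^{\ell-1}}+1\ \le\ \frac{2T}{B^{\ell-1}} .$$
At each of the other $\ell-1$ levels, a region yields at most $SB$ regions or surviving calls. Hence at most $2TS^{\ell-1}$ calls survive. Since $B^{\ell-1}\le T$, we have
$$S^{\ell-1}=(B^{\ell-1})^{\log_BS}\le T^{\log_BS}.$$
Therefore $F\le4T^{1+\log_BS}$. □

Taking $m=k^i$, $S=k^h$ and $B=k^{i-h}$ gives the form stated in the abstract.

COROLLARY **1** *Fix a graphical model, with or without determinism, a pseudo tree, and a pruning rule that satisfies Definition 2. Then **AOL**$(k^i)$ caches $O(k^in^4\log^2k)$ values. For every integer $h$ with $0\le h<i$, and every schedule of the search graph with space $k^h$ and time $T$, it expands at most $4T^{i/(i-h)}$ nodes.*

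For a real $\rho>1$ and $S\ge2$, take $B=\lceil S^{\rho-1}\rceil$ and $m=SB$. This gives the first claim of the introduction. By Section 3.1, the schedules in question include those of Adaptive Caching and of every other cache policy on the same graph, charged only for the entries they actually hold.

Variable Elimination exploits determinism in a different way. Its sparse tables can omit zero-valued nodes that a top-down search must visit, which is why the two methods are incomparable [Mateescu and Dechter, 2005]. Both can be placed in one search graph.

Let $E$ be a deterministic procedure that, within $Q$ operations, either returns the value of a given OR node or gives up. An example is sparse elimination on the conditioned subproblem, with a limit on time and table size. A *hybrid schedule* is a schedule that may also place in memory, in one step, any node on which $E$ succeeds. Hybrid schedules include pure search, pure elimination within the limit, and search over a cutset followed by elimination. They may switch methods at a different place on each branch.

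COROLLARY **2 (search combined with elimination)** *Let **AOL(m)** run $E$ at each OR node that it expands, and request children only if $E$ gives up. Then Theorem 2 holds for hybrid schedules. The additional cost is $Q$ operations per expansion and the working space of $E$.*

**Proof:** Turn every node on which $E$ succeeds into a leaf, and delete the nodes that become unreachable. The modified algorithm is **AOL(m)** on this graph, and $d$ and $\lambda$ remain valid bounds. Restricting a hybrid schedule to the remaining nodes gives a schedule of this graph with no more time or space. □

## 5 AOL(m) Compared to Other Online Schemes

We again start with an example, which shows that the standard replacement rules have no guarantee of this kind.

**Example 2** *Let $a_0$ be a leaf. For $1\le j\le J$, node $a_j$ requests $a_{j-1}$ and then $b_j$. Node $b_j$ requests the root of its own balanced binary tree of $C$ nodes, and then $a_{j-1}$. The root is $a_J$. This graph has a schedule of space $O(\log C)$ and time $O(JC)$.*

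*Run LRU or FIFO with $C$ slots. Suppose $a_j$ is expanded when nothing reachable from it is cached. The tree below $b_j$ then flushes the cache, so $a_{j-1}$ is expanded twice under the same condition. There are at least $2^J$ expansions. For $J=\lceil\log^2C\rceil$, this is superpolynomial in the time of the schedule.*

We now show that the exponent in Theorem 2 cannot be lowered. One family of graphical models serves for all our lower bounds.

### 5.1 A Family of Models

Fix positive integers $h,q,L$, and put $s=2^h$ and $r=2^q$. The variables are binary, and the pseudo tree is the chain
$$U_0,\ V_1,\ U_1,\ V_2,\ \dots,\ V_L,\ U_L,\ Z.$$
Each $U_j$ is a group of $h$ variables, each $V_j$ is a group of $q$ variables, and $Z$ is a single variable. Thus $n=h(L+1)+qL+1$. Each $U_{j-1}\cup U_j$ is a clique, and $Z$ is adjacent to all variables of $V_1,\dots,V_L$ and $U_L$. Every edge carries a strictly positive function. Let $\mathcal G(h,q,L)$ be the context minimal graph, with the children of each OR node ordered by value.

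The first variable after $U_j$ has context $V_1\cup\dots\cup V_j\cup U_j$. We denote its OR nodes by $e(y,x)$. Here $y\in[r]^j$ is the assignment to $V_1,\dots,V_j$, and $x\in[s]$ is the assignment to $U_j$, numbered lexicographically.

For $j<L$, these variables stay in the context throughout $V_{j+1}$ and $U_{j+1}$, and each newly assigned variable joins them. So $e(y,x)$ is the root of a tree that branches first on $b\in[r]$ and then on $x'\in[s]$. This tree has exactly one arc into each node $e(yb,x')$. We call it the *private tree* of $e(y,x)$, excluding the nodes $e(yb,x')$. It can be entered only through its root. For $j=L$, the private tree consists of $e(y,x)$ and its two leaves.

Let $p(yb,x)$ be the OR node reached from $e(y,x)$ after choosing $b$. We call it a *port* of $yb$. The tree below it leads to $e(yb,1),\dots,e(yb,s)$, in this order. The root of the graph is the only port of the empty string.

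LEMMA **3** *$\mathcal G(h,q,L)$ has a schedule that computes each node once, with time $O(2^{2h+qL})$ and space $O(n2^h)$.*

**Proof:** There are $O(sr^{L-1})$ private trees of size $O(sr)$, and $sr^L$ of constant size. So the graph has $O(s^2r^L)$ nodes.

We compute the $s$ nodes $e(y,\cdot)$ together. If $|y|=L$, we compute them directly. Otherwise, for $b=1,\dots,r$ in turn, we do the following:

1. Compute the nodes $e(yb,\cdot)$ recursively.
2. Compute each port $p(yb,x)$ by a postorder traversal of its tree, and then drop the nodes $e(yb,\cdot)$.
3. In each of the $s$ private trees, compute every node above the ports whose children are now available, and drop those children.

Each of the $s$ trees has $O(q)$ pending values, at each of the $L$ levels of recursion. Step 2 needs $O(s+h)$ further values. We finish by computing the root from the nodes $e(\emptyset,\cdot)$. The space is $O(sqL+s+h)=O(ns)$. □

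### 5.2 Depth-First Search

A caching rule is *online* if it learns the name of a child only when that child is requested. It is *offline* if it knows the whole graph.

THEOREM **3 (the exponent is optimal for depth-first search)** *Let $i>h\ge1$, $L\ge1$ and $q=i-h+1$.*

*(a) Every depth-first search of $\mathcal G(h,q,L)$ with at most $2^i$ cached nodes makes at least $2^{iL}$ expansions. This holds even if it chooses its evictions and its orders of children offline.*

*(b) There is a distribution on search graphs, of depth $O(iL)$ and with at most two children per node, with the following properties. On each graph, depth-first search with an offline cache of $O(iL2^h)$ entries makes $O(2^{i+2h+qL})$ expansions. The same search with any online rule and $2^i$ entries, even a randomized rule, makes at least $2^{iL}/2$ expansions in expectation.*

**Proof:** (a) A request to $e(y,x)$ is *fresh* if no node of its private tree is cached when the request is made. Suppose a fresh request has $|y|<L$. Every other node of the private tree has a single parent, so the whole tree is expanded. Each of the $sr=2^{i+1}$ nodes $e(yb,x')$ is then requested exactly once.

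When the request to $e(y,x)$ begins, at most $2^i$ of the private trees of these nodes contain a cached node. Each of the other trees is reachable from $e(y,x)$ only through the single request to its root. It therefore acquires no cached node before that request. So a fresh request leads to at least $2^i$ fresh requests at the next stage.

The first request to a node $e(\emptyset,x)$ is fresh. Hence there are at least $2^{iL}$ fresh requests at stage $L$, and each is an expansion.

(b) Take $2^{i+1}$ disjoint copies of $\mathcal G(h,q,L)$, and concatenate their schedules from Lemma 3. Build a balanced binary tree whose leaves, from left to right, are the nodes of the copies in this order. Add a new root with two children. The first is the root of this tree. The second is the root of a uniformly random copy, and its name is revealed only after the first child returns. The depth is $O(iL)$.

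The offline cache follows the concatenated schedule, and it also retains the root of the chosen copy. Whenever the tree requests a node of a copy, the children of that node are cached. So every node is expanded once, which gives the stated time and space.

For an online rule, the contents of the cache when the first child returns are independent of the chosen copy. At most half of the copies contain a cached node. With probability at least $1/2$ the chosen copy contains none, and then (a) applies to it. □

To read off the exponent, fix $\rho>1$, put $i=\lceil\rho h\rceil$ and $L=h$, and let $h$ grow. Then $n=O(h^2)$. The schedule in (a) and the offline cache in (b) both have
$$\log_2S=(1+o(1))h,\qquad \log_2T=(\rho-1+o(1))h^2,$$
while the lower bound is $2^{(\rho+o(1))h^2}=T^{\rho/(\rho-1)-o(1)}$. Factors polynomial in $n$ are $2^{o(h)}$, so they can be absorbed by increasing $\rho$ by an arbitrarily small constant. Thus, with memory $S^\rho\,\mathrm{poly}(n)$, no exponent below $\rho/(\rho-1)$ can be guaranteed.

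### 5.3 Black-Box Evaluation

One might try to do better by suspending calls and running several of them in step. The next model allows this. Its restriction is that nodes can be reached only by running the procedure of Definition 2, and not by constructing their names.

DEFINITION **4 (black-box evaluator)** *A* frame *$(v,a)$ is a node $v$ that has received the values of its first $a$ children. It is* complete *if $v$ has no further child. A* black-box evaluator *holds a set of frames, initially empty, and may delete frames at any time. In one move it may add:*

- *the frame $(\mathrm{root},0)$;*
- *a frame $(c,0)$, if it holds some $(v,a)$ such that $c$ is $v$ or one of the first $a+1$ children of $v$;*
- *a frame $(v,a+1)$, if it holds $(v,a)$ and the complete frame of child number $a+1$ of $v$.*

*It must produce the complete frame of the root. It may choose its moves with full knowledge of the graph.*

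**AOL(m)** is such an evaluator. Its frames are its stack and its cache.

THEOREM **4 (lower bound for black-box evaluators)** *Let $i,h,L\ge1$. Every black-box evaluator of $\mathcal G(h,i+1,L)$ that holds at most $2^i$ frames makes at least $2^{(i+h)L}$ moves.*

**Proof:** Here $r=2^{i+1}$. The *territory* of $y$ is the set of nodes reachable from the ports of $y$. It can be entered from outside only through these ports. The territories of $y1,\dots,yr$ are disjoint and are contained in that of $y$.

We prove the following claim by induction on $L-|y|$. *If no frame lies in the territory of $y$ at time $t$, and a port of $y$ is completed during $(t,t']$, then at least $(s2^i)^{L-|y|}$ moves of that interval add frames in the territory.* The theorem is the case of the empty string.

*Basis step.* If $|y|=L$, the claim asks for one move, which is the move that completes the port.

*Inductive step.* Every frame in the territory after time $t$ was created after $t$. So a node of the territory can be completed after $t$ only once all its descendants have been completed after $t$. In particular, every $e(y,x)$ is completed during $(t,t']$. Let $t_x$ be the first time after $t$ at which a frame of $e(y,x)$ is added, and let $t'_x$ be the first time after $t$ at which this node is completed.

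We have $t'_x<t_{x+1}$. Indeed, the first frame of $e(y,x+1)$ is reached by descending the tree of some port of $y$. Consider the OR node of that tree at which the paths to $e(y,x)$ and $e(y,x+1)$ separate. Its second child can be opened only after its first child has been completed, and $e(y,x)$ is a descendant of that first child. The intervals $(t_x,t'_x]$ are therefore disjoint.

At time $t_x$, the private tree of $e(y,x)$ has no frame below its root. Hence every port $p(yb,x)$ is completed during $(t_x,t'_x]$. Also at time $t_x$, at least $r-2^i=2^i$ of the territories of $y1,\dots,yr$ contain no frame. Apply the inductive hypothesis to each of these territories, for each of the $s$ intervals. The moves counted are distinct, which proves the claim. □

Take $i=\lceil\rho h\rceil$ and $L=h$ as before. Lemma 3 gives $\log_2T=(\rho+o(1))h^2$, so the bound of Theorem 4 is $T^{1+1/\rho-o(1)}$. To guarantee time $T^{1+\varepsilon}$, a black-box evaluator therefore needs memory $S^{1/\varepsilon-o(1)}$. **AOL** achieves that time with $S^{1+1/\varepsilon}$, up to the polynomial factors of Theorem 1.

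## 6 Conclusion

We have compared one online caching rule with all schedules of a given search graph. Keeping each value for a time proportional to its cost is polynomially competitive in both time and space, on every instance, up to memory factors polynomial in $d$ and $\lambda$. Determinism is allowed, and the rule needs no analysis of the primal graph beyond the contexts that name the nodes. With memory $k^i$ against schedules of space $k^h$, the best exponent that depth-first search can guarantee is asymptotically $i/(i-h)$, and leases attain it.

The results do not say how to choose the pseudo tree, and they do not cover pruning that depends on the history of the search. For black-box evaluators that are not depth-first, the best exponent lies between $(i+h)/i$ and $i/(i-h)$. We leave its exact value open.
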